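# How Much Does a Random Forest Boost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaboost reweights the training set adaptively, while a random forest uses weights that are independent of the data. We find the worst-case cost of this difference. The inputs are binary, and some weighted vote of them is always correct with margin γ. Adaboost then has error of order 1/n. Up to logarithmic factors, and for at most polynomially many inputs, the best worst-case error of a forest is n^(−κ), for an explicit exponent κ ≈ 2γ²/ln 2. The lower bound holds for every rule for choosing single-input splits, provided that the leaves are labelled by the examples in them, with weights independent of the data, and the forest takes a majority vote. When the weights of the correct vote are spread over all the inputs, the rate is attained by Breiman's unpruned bootstrap forest with one random input per node, for any number of inputs and any dependence among them. Single trees and bagging cannot beat a smaller exponent τ, and κ/τ tends to 4 as γ tends to 0. We also show, up to polynomial factors, that such forests can learn a given function under all input distributions exactly when it has a small randomized tree that may abstain but rarely errs.

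**Keywords:** classification, ensemble, boosting, margin, minimax rate

## 1. Forests as boosting procedures

### 1.1. Introduction

Weak classifiers can be combined into an accurate one in several ways. Adaboost (Freund & Schapire, 1997) does it by moving weight onto the examples that are hard to classify. A single tree also does it. Kearns and Mansour (1999) showed that if a split with advantage γ is always available, then a suitable greedy tree with $(1/\varepsilon)^{O(1/\gamma^2)}$ leaves has training error ε.

Breiman (2001) found that random forests were about as accurate as Adaboost in his experiments, although they never adapt the weights. One random input per node was often nearly as good as many, and forests did well on data with a thousand weak inputs. He concluded that forests can compete with adaptive reweighting, and he left the mechanism open.

Later theory has not settled the comparison. Guarantees for forests with CART splits assume additivity or a condition on impurity decrease (Scornet, Biau & Vert, 2015; Chi et al., 2022; Klusowski & Tian, 2024), and the rates obtained are those of single trees. Forests with partitions independent of the data are known to beat their own trees in smooth regression (Arlot & Genuer, 2014; Mourtada, Gaïffas & Scornet, 2020).

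The known lower bounds treat particular constructions. These include nonadaptive splits (Lin & Jeon, 2006), honest single trees (Tan, Agarwal & Yu, 2022), greedy splits (Tan, Klusowski & Balasubramanian, 2024) and deep forests on one input (Chetverikov, Shaikh & Wilhelm, 2026). Adaptivity is also known to be needed when the weak learner is a black box (Karbasi & Larsen, 2024), or when the data are seen only through statistical queries (Dagan & Feldman, 2020). Neither of these last results covers a tree that can inspect the whole training set.

We put no restriction on how splits are chosen, and keep only the property that separates a forest from Adaboost. The training set consists of n independent copies of $(X,Y)\in\{-1,1\}^M\times\{-1,1\}$.

**Definition 1.1.** In a *plain forest*, each tree is built from its own random vector Θ. These vectors are i.i.d. and independent of the training set.

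1. Θ determines weights $w_1,\dots,w_n\ge0$ for the n examples.
2. The tree is an arbitrary function of Θ and the training set. Each split tests one input, and each leaf contains an example of positive weight.
3. A leaf in which class y has weighted proportion $r_y$ gives that class a share $v_y\le 2r_y$ of one vote.

The forest has K trees, $1\le K\le\infty$, and predicts the class with the larger average vote.

Condition 3 covers leaves that vote for their majority and leaves that report their proportions. Bagging, random subspaces, random split selection and Breiman's Forest-RI are plain forests. So is a forest whose splits are globally optimized, or are chosen with knowledge of the true distribution.

### 1.2. Outline of paper

Section 2 defines the two exponents and states the main results. Section 3 proves the upper bound for Forest-RI with one random input per node. Section 4 proves the matching lower bound for all plain forests. It also shows that they need exponentially many examples to learn the majority of M inputs to polynomially small error.

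Section 5 treats single trees and bagging. Section 6 examines two possible remedies, moving the voting cutoff of Forest-RI and splitting on combinations of a few inputs. Section 7 characterizes what plain forests can learn, and Section 8 lists the limits of the results. Three proofs are deferred to the appendices.

## 2. The accuracy of forests on weak inputs

### 2.1. Margins

**Definition 2.1.** A distribution has *margin* γ if there is a vector a with $\sum_j|a_j|\le1$ such that $Y\sum_j a_jX_j\ge\gamma$ almost surely. It has *spread margin* γ if a can be chosen with every $|a_j|\le1/M$.

The first condition is the usual weak learning assumption for the classifiers $\pm x_j$. The second describes data with many weak inputs. Neither assumes independence, and the vector a is unknown.

Write PE\* for the probability of error, averaged over the training set and the trees. Tied votes count as errors in the upper bounds and as correct in the lower bounds.

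Under margin γ, Adaboost fits the training set within $2\gamma^{-2}\ln n+1$ rounds (Freund & Schapire, 1997). The VC bound for consistent classifiers then gives

$$PE^*(\text{Adaboost})=O\!\left(\frac{\ln n\,\ln(Mn)}{\gamma^2 n}\right).\tag{1}$$

See Høgsgaard (2026) for a sharper form.

By *Forest-RI* we mean the following procedure. Each tree is grown on a bootstrap sample of size n. At a node containing both classes, F candidates are drawn at random from the inputs that are not constant there, or all of them if there are fewer than F. The candidate with the largest Gini decrease is used, and there is no pruning. The case F = M is *bagging*.

### 2.2. Two exponents

Fix $0<\gamma<1$. Put $p=(1+\gamma)/2$, $q=(1-\gamma)/2$ and

$$H=-p\ln p-q\ln q,\qquad D=\gamma\ln(p/q),\qquad B=-\ln\big(2\sqrt{pq}\big).$$

Here D is the Kullback–Leibler divergence between a p-coin and a q-coin, and B is their Chernoff information (Cover & Thomas, 2006). Define

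$$\kappa=\frac{D}{D+H},\qquad \tau=\frac{B}{B+\ln2}.$$

Since $D>B$ and $H<\ln 2$, we have $\tau<\kappa<1$. As γ → 0, $\kappa\sim2\gamma^2/\ln2$ and $\kappa/\tau\to4$.

*Table 1.* Exponents of 1/n in the worst-case error.

| γ | Best tree (τ) | Best plain forest (κ) | Adaboost |
|---|---|---|---|
| .1 | .007 | .028 | 1 |
| .3 | .064 | .223 | 1 |
| .5 | .172 | .494 | 1 |
| .8 | .424 | .844 | 1 |

The letters c and C denote positive constants that depend only on γ. They can be taken uniform for γ in a compact subinterval of (0,1). The notation $\alpha\lesssim\beta$ means that $\alpha\le\beta(\ln n)^C$ for all $n\ge C$.

**Theorem 2.2.** *For every M and every distribution with spread margin γ, Forest-RI with F = 1 and $K\ge C\ln^2n$ trees has $PE^*\lesssim n^{-\kappa}$. A single one of its trees has $PE^*\lesssim n^{-\tau}$.*

**Theorem 2.3.** *For every large n there is a distribution with spread margin γ, on $O(\ln^3n)$ inputs, for which every plain forest has $PE^*\gtrsim n^{-\kappa}$.*

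So on this class no method of choosing splits improves on the exponent obtained by choosing them blindly. The next result shows that neither one tree nor the bootstrap alone reaches this exponent.

**Theorem 2.4.** *For every large n there are distributions with spread margin γ, on $O(\ln^3n)$ inputs, such that:*

*(i) on the first, every rule producing one tree with single-input splits and no empty leaves has $PE^*\gtrsim n^{-\tau}$;*

*(ii) on the second, bagging has $PE^*\gtrsim n^{-\tau}$ for every K.*

If the margin is not spread, the exponent κ can still be reached by learning which inputs to sample.

**Theorem 2.5.** *There is a plain forest, depending only on n, M and γ, with $PE^*\lesssim n^{-\kappa}+\ln(2M)/n$ for every distribution with margin γ.*

## 3. Forests using one random input per node

One tree errs whenever the inputs along its path happen to be misleading. A forest can afford to lose almost half of its trees at every point, so it needs to be right only on typical paths. This is why D takes the place of B.

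Assume spread margin γ and take F = 1. For a fixed x and a fixed bootstrap sample, the vote h(x) of a tree can be generated as follows. Draw $J_1,J_2,\dots$ independently and uniformly from $\{1,\dots,M\}$. Start with all examples in the bootstrap sample. At step t, keep those that agree with x in input $J_t$. If none agree, keep them all.

A step whose input is constant on the survivors changes nothing, and any other step is a split of the tree. The final survivors have identical inputs. They therefore have the same label, and this label is h(x).

We compare h with a classifier g that is used only in the proof. Attach to each $J_t$, independently, a sign $\sigma_t$ with conditional mean $Ma_{J_t}$. For (x,y) in the support, the events $\sigma_tx_{J_t}=y$ are independent and have probability at least p.

Fix integers $L/2<u\le L$. Set $g(x)=y$ if at least u of $\sigma_1x_{J_1},\dots,\sigma_Lx_{J_L}$ equal y. Set $g(x)=0$ if this holds for neither class. Let

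$$\delta=P(\mathrm{Bin}(L,q)\ge u),\qquad s=2\sum_{j\ge u}\binom Lj .$$

Then $P(g(x)=-y)\le\delta$ on the support, and at most s patterns $(x_{J_1},\dots,x_{J_L})$ have $g\neq0$.

**Lemma 3.1.** $P\big(g(X)=Y,\ h(X)\ne Y\big)\le C(\delta\ln n+s/n)$.

**Proof:** We use exchangeability, as Stone (1977) did for nearest neighbours. Condition on the set of indices in the bootstrap sample, and let m be its size. Number these examples $1,\dots,m$ and give the test point the number 0. The m + 1 points are i.i.d.

At most s of the points have $g\ne0$ and a pattern shared with no other point. So the test point is of this kind with probability at most $s/(m+1)$.

Call a point i *deceptive* if $g(X_i)=-Y_i$. Suppose that the test point shares its pattern with another point, that $g(X_0)=Y_0$, and that $h(X_0)\ne Y_0$. The final survivors then have the same pattern and the opposite label, so they are deceptive.

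For each k, run the procedure for $X_k$ on the other m points, using the same $J_1,J_2,\dots$. Fix i. If $Y_k\ne Y_i$, let $t(k,i)$ be the first step at which $X_k$ and $X_i$ differ. Suppose that $t(k,i)=t(k',i)=t$ with $k\ne k'$. The inputs are binary, so k′ agrees with k in the first t steps. Hence k′ survives step t in the run for k, and i does not.

It follows that i is a final survivor for at most T points of the opposite class, where T is the largest of all the $t(k,i)$.

Two points of opposite classes differ in at least γM inputs, by the spread margin. With $t_0=\lceil3\gamma^{-1}\ln(n+1)\rceil$,

$$P(T>t_0)\le(n+1)^2(1-\gamma)^{t_0}\le1/n .$$

The expected number of deceptive points is at most $(m+1)\delta$. By exchangeability, the probability in the lemma is at most $s/(m+1)+t_0\delta+1/n$. Finally $Em\ge(1-e^{-1})n$, and the bounded differences inequality gives $E[1/(m+1)]\le C/n$. □

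**Proof of Theorem 2.2:** For one tree, take L odd with $L=\ln n/(B+\ln2)+O(1)$, and take $u=(L+1)/2$. Then g is never zero, $s=2^L$, and $\delta\le e^{-BL}$ by Chernoff's bound. Both δ and s/n are at most $Cn^{-\tau}$. The error is at most δ plus the bound of Lemma 3.1.

For the forest, take $L=\lceil\ln n/(D+H)\rceil$ and $u=\lfloor pL\rfloor-1$. A Bin(L,p) variable is at least $\lfloor pL\rfloor$ with probability at least 1/2 (Kaas & Buhrman, 1980). By Stirling's formula it equals u with probability at least $c/\sqrt L$. So for some $\zeta\ge c/\sqrt{\ln n}$, every (x,y) in the support satisfies

$$P(g(x)=y)\ge\tfrac12+2\zeta.\tag{2}$$

For $j\ge u$ we have

$$p^jq^{L-j}\ge ce^{-HL},\qquad q^jp^{L-j}=(q/p)^{2j-L}p^jq^{L-j}\le Ce^{-DL}p^jq^{L-j}.$$

Multiplying by $\binom Lj$ and summing gives $s\le Ce^{HL}$ and $\delta\le Ce^{-DL}$. Therefore

$$\delta+s/n\le Cn^{-\kappa}.\tag{3}$$

Condition on the training set and on (X,Y). Let V be the conditional probability that $h(X)=Y$, and let b be the conditional probability of the event in Lemma 3.1. By (2), $V\ge\frac12+2\zeta-b$. Markov's inequality gives

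$$P(V\le\tfrac12+\zeta)\le Eb/\zeta\le Cn^{-\kappa}(\ln n)^{3/2}.$$

When $V>\frac12+\zeta$, the vote of K trees errs with probability at most $e^{-2K\zeta^2}\le1/n$. □

The proof applies to splits φ drawn independently from any fixed distribution, provided that $y\,E[a(\varphi)\varphi(x)]\ge\gamma$ on the support for some $|a|\le1$. For example, data on a unit sphere, separated with Euclidean margin ρ by a hyperplane through the origin, satisfy this for uniformly random hyperplanes through the origin with $\gamma=(2/\pi)\arcsin\rho$.

## 4. A lower bound for every plain forest

### 4.1. Leaves won by rare examples

Splits that depend on the labels can give a rare example a leaf much larger than its share of the data. The following lemma limits this effect, whatever the splits and weights.

**Lemma 4.1.** *Let $n\ge3$, and let R be a set of pairs (x,y) with probability at most $\varepsilon\le1$. Let the weights be independent of the training set. Suppose that every leaf of the tree has positive weight and belongs to a fixed finite family 𝒬, and put $\Lambda=\ln(n|\mathcal Q|/\varepsilon)$. Let r(x) be the weighted proportion of examples from R in the leaf of x. Then, for an independent test point X,*

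$$E\,r(X)\le9\,\varepsilon\Lambda\ln n .$$

*The expected number of leaves with r > 0 is at most εn.*

**Proof:** The last statement holds because each such leaf contains an example from R.

For the first, condition on the weights and number the examples so that $w_1\ge\dots\ge w_n$. They remain i.i.d. Let $N_m(Q)$ count those of the first m examples that lie in Q, and let $R_m(Q)$ count those that also belong to R.

A binomial variable N with mean λ has $Ee^{-N}\le e^{-\lambda/2}$, so $P(N\le\lambda/2-\Lambda)\le e^{-\Lambda}$. Hence, outside an event of probability at most ε,

$$P(X\in Q)\le2(N_m(Q)+\Lambda)/m\qquad\text{for all } m\le n,\ Q\in\mathcal Q.\tag{4}$$

Put $w_{n+1}=0$. Summation by parts shows that in a leaf Q,

$$r=\frac{\sum_m(w_m-w_{m+1})R_m(Q)}{\sum_m(w_m-w_{m+1})N_m(Q)}.$$

So $r\le R_m(Q)/N_m(Q)$ for some m with $N_m(Q)\ge1$. Using (4) with this m,

$$r\,P(X\in Q)\le2(1+\Lambda)\frac{R_m(Q)}m\le2(1+\Lambda)\sum_{i:\,X_i\in Q,\ (X_i,Y_i)\in R}\frac1i .$$

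The leaves are disjoint. Summing over them and taking expectations gives

$$E\,r(X)\le2(1+\Lambda)\varepsilon(1+\ln n)+\varepsilon\le9\varepsilon\Lambda\ln n.\qquad\square$$

With single-input splits the leaves are subcubes, which we call *cells*, and $|\mathcal Q|=3^M$.

Write $\mu_+$ and $\mu_-$ for the laws of X in the two classes. Let v(x) be the share of one tree's vote that goes to class −1. If $P(Y=-1)=\varepsilon\le\frac12$, then $v\le2r$ with $R=\{Y=-1\}$, and so

$$E\int v\,d\mu_+\le36\,\varepsilon\Lambda\ln n.\tag{5}$$

The forest's vote has the same expectation as v. By Markov's inequality,

$$E\int v\,d\mu_-\le\tfrac12-\zeta\quad\text{implies}\quad PE^*\ge2\zeta\varepsilon.\tag{6}$$

These two facts already give an exponential separation.

**Theorem 4.2.** *For odd $M\ge3$ there is a distribution, with Y equal to the majority of the M inputs, for which every plain forest has $PE^*\ge c_0/M^3$ whenever $3\le n\le2^M$. Here $c_0>0$ is an absolute constant.*

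The margin is 1/M. By (1), Adaboost has error $o(M^{-3})$ with only $M^6$ examples.

**Proof:** Let $\mu_\pm$ be uniform on the layers $\sum_jx_j=\pm1$. Each layer has $N\ge2^M/(M+1)$ points.

A cell with k free inputs contains $\binom kj$ points of the negative layer and $\binom k{j+1}$ of the positive layer, for some j. If the first number exceeds one, then $0<j<k$, and it is at most M times the second. So every leaf Q has either $\mu_-(Q)\le M\mu_+(Q)$ or $\mu_-(Q)\le1/N$. By Lemma 4.1 and (5),

$$E\int v\,d\mu_-\le36M\varepsilon\Lambda\ln n+\varepsilon n/N .$$

For $\varepsilon=2c_0/M^3$ with $c_0$ small, this is at most 1/4. Now apply (6). □

### 4.2. Independent weak inputs

In the *coin model* with bias γ, the inputs are independent given Y, and each equals Y with probability p. This is a standard example in the study of boosting (Freund, 1995; Kearns & Mansour, 1999).

It is enough to prove lower bounds in this model with $M=\lceil6\ln^3n\rceil$. To see this, use the bias $\gamma+1/\ln n$. By Hoeffding's inequality, $Y\sum_jX_j\ge\gamma M$ except with probability $n^{-3}$. Conditioning on this event gives spread margin γ and changes PE\* by at most $(n+1)n^{-3}$. Also κ and τ are smooth in γ, so changing the bias by $O(\ln\ln n/\ln n)$ changes $n^{-\kappa}$ and $n^{-\tau}$ by at most a power of ln n.

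**Lemma 4.3.** *In the coin model, let $d=\lceil\gamma\ln n/(D+H)\rceil$ and $\zeta=d^{-1/2}$, with n large. Let $0\le v\le1$ be constant on the leaves of a fixed tree with single-input splits, and nonzero on at most s of them. Then*

$$\int v\,d\mu_-\le\tfrac12-2\zeta+Cn^{\kappa}\Big(\int v\,d\mu_++\frac sn\Big).$$

**Proof:** We may assume that no path tests an input twice. Along a path, let $S_t$ be the number of answers −1 minus the number of answers +1 in the first t tests. A node Q at depth t has

$$\mu_-(Q)=(pq)^{t/2}(p/q)^{S_t/2},\qquad \mu_-(Q)/\mu_+(Q)=(p/q)^{S_t}.$$

Under $\mu_-$, $S_t$ is a random walk with drift γ. Continue it past the leaf with fresh coins, and let $T_d$ be the first time it reaches d.

Then $T_d$ is a sum of d i.i.d. variables with mean 1/γ, positive variance and finite third moment. Put $\ell=d/\gamma$. By the Berry–Esseen theorem there is a constant A such that, for large d,

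$$P(T_d\le\ell-A)\le\tfrac12-2\zeta .$$

There are three kinds of leaves.

- The path reaches d by time $\ell-A$. These leaves have total $\mu_-$-mass at most $\frac12-2\zeta$.
- The path first reaches d at a time $t>\ell-A$. The leaf then lies in a node of $\mu_-$-mass $(pq)^{t/2}(p/q)^{d/2}\le Ce^{-H\ell}\le Cn^{\kappa-1}$.
- The path does not reach d. On the leaf, $\mu_-/\mu_+\le(p/q)^d=e^{D\ell}\le Cn^\kappa$.

Adding the three contributions proves the lemma. □

**Proof of Theorem 2.3:** Use the coin model with $P(Y=-1)=\varepsilon=n^{-\kappa}/\ln^5n$. Then $\Lambda\le C\ln^3n$. Lemmas 4.1 and 4.3, with (5), give

$$E\int v\,d\mu_-\le\tfrac12-2\zeta+Cn^\kappa(36\varepsilon\Lambda\ln n+\varepsilon)\le\tfrac12-2\zeta+\frac C{\ln n}.$$

This is at most $\frac12-\zeta$ for large n. By (6), $PE^*\ge2\zeta\varepsilon\gtrsim n^{-\kappa}$. □

## 5. Single trees and bagging

One tree is limited by the cells in which the evidence is exactly balanced.

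**Proof of Theorem 2.4(i):** Use the coin model with equally likely classes. Let L be the smallest even integer with $(pq)^{L/2}\le1/n$. Then $L=\ln n/(B+\ln2)+O(1)$.

Call a cell *tied* if it fixes L inputs, half of them to each value. It has probability $(pq)^{L/2}$ in either class, so the number N of training examples in it satisfies $Ee^N\le e^{e-1}$. Put $s=\lceil M\ln3\rceil+3$. With probability at least 1/2, no tied cell contains more than s examples. Assume this event.

Extend every leaf of depth less than L down to depth L by testing unused inputs, without changing its prediction. Exactly $\binom L{L/2}$ nodes at depth L are tied.

The original tree has no empty leaves, so each tied node has at most s leaves at or below it. One of these is at most $\log_2s$ levels further down. That leaf has probability at least $(pq)^{L/2}q^{\log_2s}$ in each class, and the prediction on it is constant. The error is therefore at least

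$$\tfrac12\binom L{L/2}(pq)^{L/2}q^{\log_2s}\ \ge\ \frac{c\,e^{-BL}}{\sqrt L\,s^{C}}\ \gtrsim\ n^{-\tau}.\qquad\square$$

For bagging, we make about L of the inputs slightly better than the others. Along the paths that matter, almost every tree tests these inputs first, and so the trees are misled at the same points. The proof of Theorem 2.4(ii) is in Appendix I.

## 6. Moving the cutoff and combining inputs

The distribution in Theorem 2.3 has a rare class. Forests are known to have difficulty with such data (Chen, Liaw & Breiman, 2004), and a common response is to move the voting cutoff away from 1/2. This does not improve the exponent of Forest-RI, because the rare class can differ between two parts of the input space.

**Theorem 6.1.** *For every large n there is a distribution with spread margin γ, equally likely classes and $O(\ln^3n)$ inputs, for which Forest-RI has $PE^*\gtrsim n^{-\kappa}$ for every F and K. This holds even if the cutoff is chosen optimally after the forest is grown.*

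**Proof:** see Appendix I. □

Breiman's Forest-RC splits on linear combinations of a few inputs, usually three. The exponent is then still of order at most γ².

**Theorem 6.2.** *For each k there is a constant $C_k$ with the following property. Fix $\gamma<1/C_k$ and let n be large. In Definition 1.1, allow each split to be any binary function of at most k inputs. There is a distribution with spread margin γ for which every such forest has $PE^*\ge n^{-C_k\gamma^2}$.*

**Proof:** Use the coin model with $q\ge1/4$. Put $t=\lceil4^k\ln n\rceil$, $\beta=2k4^kD$ and $P(Y=-1)=\varepsilon=n^{-2\beta}$. Each leaf is a conjunction of clauses with at most k literals. So $\ln|\mathcal Q|\le(2M)^k$, and Λ is at most a power of ln n.

Follow a test point down the tree. Call a split *live* if its outcome is not determined by the inputs read so far, and in that case read its remaining inputs. Given the past, each outcome of a live split has probability at least $4^{-k}$. So the $\mu_-$-probability of reaching a given leaf through more than t live splits is at most $(1-4^{-k})^t\le1/n$. By Lemma 4.1, such paths contribute at most ε to $E\int v\,d\mu_-$.

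On the other paths at most kt inputs are read, and they define a cell contained in the leaf. These cells are disjoint. By Kolmogorov's inequality, the walk of Lemma 4.3 stays below $2\gamma kt$ during its first kt steps with $\mu_-$-probability $1-o(1)$. When it does, $\mu_-/\mu_+\le e^{2Dkt}=O(n^\beta)$ on the cell. By (5),

$$E\int v\,d\mu_-\le\varepsilon+o(1)+O(n^\beta\varepsilon\Lambda\ln n)=o(1).$$

Then (6) gives $PE^*\ge\varepsilon/2$. Since $D=O(\gamma^2)$, we have $2\beta<1$ for small γ, and the conditioning of Section 4.2 finishes the proof. □

## 7. What a plain forest can learn

The arguments above are not special to margins. Let f map a subset of the cube to {−1,1}. A *marked tree* has single-input splits and leaves marked −1, +1 or 0, where 0 means abstention.

**Definition 7.1.** A random marked tree g is *δ-cautious* for f if, for every x in the domain of f,

$$P(g(x)=f(x))\ge2/3,\qquad P(g(x)=-f(x))\le\delta .$$

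For δ = 0 these are the zero-error randomized decision trees of query complexity.

**Theorem 7.2.** *(i) Suppose that f has a δ-cautious tree with at most s leaves. Then some plain forest, depending on f, has $PE^*\le6(\delta+s/n)$ for every distribution with Y = f(X).*

*(ii) Suppose that for every distribution with Y = f(X), some plain forest has $PE^*\le\varepsilon$ with $n\ge3$ examples, where $0<\varepsilon<1$. Put $\delta=C_0\varepsilon(M+\ln(n/\varepsilon))\ln n$, with $C_0$ a large absolute constant. If $\delta\le1/10$, then f has a δ-cautious tree with at most $n^6$ leaves.*

Part (i) is the case β = 0, ζ = 1/6 of the following lemma.

**Lemma 7.3.** *Let g be a random marked tree with at most s nonzero marks, independent of m training examples. Suppose that $P(g(x)=y)\ge\frac12+\zeta$ for all (x,y) outside a set of probability β. Then a plain forest with K = ∞, built from g and these examples, has*

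$$PE^*\le\beta+\big(P(g(X)=-Y)+s/m\big)/\zeta .$$

**Proof:** Give the examples equal weights. Remove each split of g that has an empty side, and let the leaves report their class proportions. A point whose leaf in g is nonempty receives the proportions of that leaf.

Let Q be a leaf of g marked y. If it is nonempty, its expected proportion of class −y is $P(Y=-y\mid X\in Q)$. The probability that it is empty and contains the test point is at most 1/m. Summing over the marked leaves,

$$E\big[I(g(X)=Y)\,v_{-Y}(X)\big]\le P(g(X)=-Y)+s/m .$$

Outside the exceptional set, the forest can err only if the average of $I(g(X)=Y)v_{-Y}(X)$ over g is at least ζ. Markov's inequality finishes the proof. □

**Proof of Theorem 7.2(ii):** Assume that f is not constant. Take any laws $\mu_-$ and $\mu_+$ on its two classes, and give class −1 probability 10ε. A forest with $PE^*\le\varepsilon$ is correct on that class with probability at least .9, so $E\int v\,d\mu_-\ge.45$. By (5), $E\int v\,d\mu_+\le\delta_0$, where $\delta_0=\delta/36$.

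Mark each leaf −1 with probability v, and 0 otherwise. Averaging shows that some marked tree with at most n leaves, using only these two marks, satisfies

$$\mu_-(g=-1)-\frac{\mu_+(g=-1)}{20\delta_0}\ge.4 .$$

By the minimax theorem, used as in Yao (1977), one random tree $g_-$ satisfies this in expectation for all pairs $\mu_-,\mu_+$. Take point masses. Then $g_-$ outputs −1 with probability at least .4 at each negative point, and with probability at most $12\delta_0$ at each positive point. Construct $g_+$ in the same way.

Run three independent copies of $g_-$, then three of $g_+$, and output the first nonzero mark, if there is one. This tree has at most $n^6$ leaves. It is wrong with probability at most $36\delta_0=\delta$. It is right with probability at least $1-.6^3-\delta>2/3$. □

Suppose now that f is defined on the whole cube. Chattopadhyay et al. (2023) proved that the logarithm of its deterministic tree size is at most the fourth power of the logarithm of its bounded-error randomized tree size, up to a factor polylogarithmic in M. So if plain forests reach error $M^{-2}$ for f under every distribution with polynomially many examples, then f is computed exactly by one tree of quasipolynomial size.

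## 8. Remarks and conclusions

On data with a small spread margin, a forest raises the best worst-case error of a tree to about the fourth power. The simplest forest in Breiman (2001) achieves this and bagging does not. No plain forest has a better exponent, which gives a precise sense in which F = 1 is enough.

Forests still fall far short of Adaboost in the worst case. Breiman conjectured that Adaboost behaves like a forest whose distribution of weights depends on the training set. Theorem 2.3 shows that this dependence cannot be dropped, however the splits are chosen.

The results have limits. They concern noiseless labels and worst-case distributions, and the logarithmic factors matter at practical sample sizes. The upper bound for Forest-RI needs F = 1 and a spread margin. The lower bound for a tuned cutoff is proved only for Forest-RI. None of the forest lower bounds covers weights that depend on the class, leaves labelled by randomized outputs, or splits on unboundedly many inputs. We do not know the best exponent when each tree may draw its own random class weights.

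## Appendix I: Forests with Gini splits

Suppose that a set of pairs (x,y) has probability λ/n. Applying Chernoff's bound to the training set and then to the bootstrap gives, for $0<\eta<1$,

$$P\big(|\text{bootstrap count}-\lambda|>\eta\lambda\big)\le4e^{-c\eta^2\lambda}.\tag{A1}$$

**Proof of Theorem 2.4(ii):** Take equally likely classes and $M=\lceil6\ln^3n\rceil$ inputs that are independent given Y. Of these, L *special* inputs have bias $\gamma_2=\gamma+2/\ln n$, and the rest have bias $\gamma_1=\gamma+1/\ln n$. Define $p_i,q_i$ accordingly. The conditioning of Section 4.2 applies unchanged.

Choose an integer j and then an even integer s, both of order ln ln n, such that

$$p_1^{\,j}\le\ln^{-9}n,\qquad (p_1/q_1)^j(q_2/p_2)^s\le\ln^{-5}n .$$

Choose L even so that $\lambda=\frac n2(p_2q_2)^{L/2}(q_2/p_2)^{s/2}$ lies between $\ln^8n$ and $C\ln^8n$. Then $L=\ln n/(B+\ln2)+O(\ln\ln n)$.

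Call a cell *hard* if it fixes exactly the special inputs and their sum is s. Each hard cell Q has $P(X\in Q,Y=-1)=\lambda/n$. Let R be the set of negative examples in hard cells. Its probability is

$$\varepsilon=\binom L{(L+s)/2}\frac\lambda n\gtrsim\frac{2^L}n\gtrsim n^{-\tau}.$$

Consider a cell that contains a hard cell, and an input that is free in it. Let α and β be the bootstrap frequencies of the value +1 for this input in the positive and negative classes of the cell. Apply (A1) with $\eta=\ln^{-2}n$ and take a union bound over cells. With probability $1-o(1)$, all such cells contain both classes, and all these frequencies are within Cη of their true values.

Let π be the bootstrap proportion of class +1 in the cell. The Gini decrease of the input, up to a factor that is the same for all inputs, is

$$\frac{(\alpha-\beta)^2}{\rho(1-\rho)},\qquad\rho=\pi\alpha+(1-\pi)\beta .$$

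For an input of bias $\gamma_i$ this equals $4\gamma_i^2/(1-(2\pi-1)^2\gamma_i^2)+O(\eta)$. The main term for $\gamma_2$ exceeds that for $\gamma_1$ by at least $8\gamma/\ln n$. So a special input is chosen in each such cell as long as one is free. Thus, with probability $1-o(1)$, every hard cell is a node of the tree.

On this event, leaves inside hard cells have $v\le2r$, with r as in Lemma 4.1. A leaf Q at most j levels below a hard cell has

$$P(X\in Q,Y=-1)\le P(X\in Q)/\ln^5n .$$

A deeper leaf has $P(X\in Q,Y=-1)\le p_1^{\,j}\lambda/n\le C/(n\ln n)$. By Lemma 4.1,

$$E\big[v(X)\,I((X,Y)\in R)\big]\le\frac{18\varepsilon\Lambda\ln n}{\ln^5n}+\frac{C\varepsilon}{\ln n}+o(\varepsilon)=o(\varepsilon).$$

Markov's inequality gives $PE^*\ge(1-o(1))\varepsilon$. □

**Proof of Theorem 6.1:** Let $\theta=A\ln\ln n/\ln n$, with the constant A chosen below. In this proof p, q, κ and the number ζ of Lemma 4.3 refer to the bias $\gamma+3\theta$. Put $\varepsilon=n^{-\kappa}/\ln^5n$.

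Let W be a fair sign, and let Y = W except with probability ε. There are $M=\lceil7\ln^3n\rceil$ inputs. Of these, $\lceil\theta M\rceil$ are copies of W. The others are coins that, given (W,Y), independently equal Y with probability p.

Put weight 1/M on each coin. By Hoeffding's inequality the margin is at least γ except with probability $n^{-3}$. So the conditioning of Section 4.2 applies, and by symmetry it keeps the classes equally likely.

We first show that most paths test a copy of W. Take $j=\lfloor c\ln n\rfloor$ with c so small that $q^{j+1}\ge n^{-\kappa/2}$. Choose A so that $(1-\theta)^j\le1/\ln n$. By (A1) and Markov's inequality, the following both hold except with probability $2/\ln n$.

- Every cell that fixes at most j + 1 coins, and no copy, has bootstrap count at least $n^{1-\kappa/2}/4$ in each class.
- At most $n^{1-\kappa}$ bootstrap draws have $Y\ne W$.

A node with class counts $n_+$ and $n_-$ has total Gini impurity $2n_+n_-/(n_++n_-)$. This lies between the smaller count and twice the smaller count.

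Consider a node of depth at most j above which no copy has been tested. It contains both classes and both values of W. Splitting on a copy leaves impurity at most $2n^{1-\kappa}$, while splitting on a coin leaves at least $n^{1-\kappa/2}/4$. So a copy is chosen whenever it is a candidate, which has probability at least θ. For every x, the path of x therefore tests a copy except with probability $3/\ln n$.

Now let $\mu_\pm$ be the laws of X given W = 1 and Y = ±1. Let v′ equal v on the leaves contained in {W = 1}, and zero elsewhere. Then $v'\le2r$ for $R=\{W=1,Y=-1\}$. By Lemma 4.1, $E\int v'd\mu_+\le72\varepsilon\Lambda\ln n$, and v′ is nonzero on at most εn leaves on average.

Apply Lemma 4.3 to v′ and the tree restricted to {W = 1}, and add the mass of the paths that test no copy. Averaging over the trees, the forest's vote $V_-$ for class −1 satisfies

$$\int V_-\,d\mu_-\le\tfrac12-2\zeta+\Delta,\qquad\Delta\ge0,\quad E\Delta\le C/\ln n=o(\zeta).$$

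So with probability $1-o(1)$, a fraction at least 2ζ of the points with W = 1, Y = −1 have $V_-<\frac12$. By symmetry, with probability $1-o(1)$ a fraction at least 2ζ of the points with W = −1, Y = 1 have $V_->\frac12$.

When both events hold, every cutoff misclassifies one of these two sets. Hence $PE^*\ge(1-o(1))\zeta\varepsilon$. □

## Appendix II: Margins that are not spread

**Proof of Theorem 2.5:** Put $\gamma'=\gamma-1/\ln n$ and $k=\lceil2\ln^3n\rceil$. The function $\sum_ja_jx_j$ is an average of signed inputs. Sample k of them independently, as in Schapire et al. (1998). By Hoeffding's inequality, their average has margin below γ′ at a given example with probability at most 1/n. So some list of k signed inputs has margin at least γ′ on each of the first ⌊n/2⌋ examples. Choose such a list.

Let β be the probability that this list has margin below γ′ at a new point. There are at most $(2M)^k$ lists, so a union bound gives

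$$E\beta\le\frac{k\ln(2M)+1}{\lfloor n/2\rfloor}\lesssim\frac{\ln(2M)}n .$$

Condition on the first ⌊n/2⌋ examples. Build g as in the forest part of Section 3, with γ′ in place of γ and with the signed inputs drawn uniformly from the list. It is a marked tree with at most s nonzero marks. It satisfies (2) outside a set of probability β, and $P(g(X)=-Y)\le\delta+\beta$.

Apply Lemma 7.3 to the remaining examples, giving weight zero to the first ⌊n/2⌋. The result is a plain forest. By (3) and the smoothness of κ,

$$PE^*\le C\sqrt{\ln n}\,\big(n^{-\kappa}+E\beta\big).\qquad\square$$
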